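\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{microtype,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\ba}{\mathbf a}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\capt}{\operatorname{cap}}
\newcommand{\toP}{\xrightarrow{\Pp}}

\title{Christoffel and Nevai Screening with Many Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

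\begin{abstract}
The Christoffel ratio and the Nevai score rank prior candidates in a Bayesian inverse problem through polynomials of degree $d$ in $m$ features. We ask what these scores measure for a Gaussian prior on function space as $m\to\infty$. Consistency has two sharp thresholds. The Nevai score converges to a given nonconstant continuous likelihood if and only if $d/m\to\infty$, and to every bounded measurable likelihood if and only if $\liminf d/m^{3/2}>0$. The Christoffel ratio has the same thresholds for likelihoods bounded away from zero. Ranking behaves differently. At any fixed degree both scores flatten to the evidence, but their rankings have explicit limits that depend only on the posterior mean and covariance. The Christoffel limit is the ranking by the density of the moment-matched Gaussian relative to the prior. For linear observations with Gaussian noise, the Christoffel ratio is asymptotically a multiple of an explicit power of the likelihood, so its posterior-mass regret vanishes for every choice of degrees. The Nevai regret on such problems can be arbitrarily close to one.
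\end{abstract}

\noindent\textbf{Keywords.}
Bayesian inverse problems; posterior screening; Christoffel function; Nevai operator; Hermite kernel; high-dimensional limit; contiguity.

\section{Introduction}

A computation for a Bayesian inverse problem on function space sees finitely many coordinates of the unknown, and it matters how a method behaves as their number grows \cite{Cotter2013,Stuart2010}. Deng and Yang \cite{DengYang2026} proposed to screen prior candidates by a Christoffel ratio and a Nevai score, both computed from a likelihood-weighted moment matrix of degree $d$ in $m$ features. The information lost by keeping $m$ features vanishes as $m\to\infty$. Yet they give an example in which the degree-one Nevai score tends to a constant as irrelevant features are added. Their nonlinear PDE experiment raises a second issue. At $5\%$ retention the Christoffel ratio captures $0.92$ of the posterior mass and the Nevai score $0.42$, a gap that their error bounds do not predict. We ask what the two scores converge to, and which candidates they retain, when $m\to\infty$ with an arbitrary sequence of degrees.

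Our starting point is that the features share a single degree budget. Seen from a few coordinates, the Nevai measure of degree $d$ is exactly a mixture of Nevai measures of lower degree. A local limit theorem identifies the mixing weights, and Mehler's formula sums the mixture. The outcome is a random Gaussian autoregressive move that preserves an inflated prior instead of the prior itself. The inflation factor depends only on $d/m$.

For a fixed number of variables, convergence of the scores is a classical subject. Nevai \cite{Nevai1979} introduced his operator to study ratios of Christoffel functions. Lubinsky \cite{Lubinsky2011} treated measurable weights, Kro\'o and Lubinsky \cite{KrooLubinsky2013} treated compact sets in several variables, and \'Swiderski \cite{Swiderski2024} covered many unbounded measures on the line, including the Gaussian. The total-degree Hermite kernel has been analyzed in fixed dimension by contour integration \cite{AkemannDuitsMolag2023}. Henrion and Lasserre \cite{HenrionLasserre2024} let degree and dimension both grow, for support detection on compact subsets of a Hilbert space. The Gaussian localization theorem in \cite{DengYang2026} concerns a filtered Nevai score and covers neither of the original scores. That high-dimensional kernel statistics may see only low-order moments is known for kernel matrices and two-sample tests \cite{ElKaroui2010,YanZhang2023}. We know of no earlier degree--dimension threshold, or limiting ranking, for either score.

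The analysis distinguishes approximation from ranking. Approximation of a continuous likelihood requires exactly $d/m\to\infty$. Approximation of all bounded measurable likelihoods requires $d$ of order at least $m^{3/2}$, because between these thresholds the Nevai measure leaves the thin shell that carries the prior. Ranking can succeed far below either threshold. At fixed degree the Christoffel ratio ranks by the moment-matched Gaussian approximation of the posterior, and the Nevai score ranks by a different quadratic function. For linear observations the Christoffel ranking is asymptotically optimal in every regime. Two closed-form examples show that the Nevai ranking can lose almost all posterior mass on a linear problem, and that both rankings can miss a bimodal posterior when $d=o(m)$.

Section~\ref{sec:setting} defines the scores and proves the mixture formula. Section~\ref{sec:kernel} identifies the effective kernel. Section~\ref{sec:consistency} establishes the thresholds, and Section~\ref{sec:ranking} the limiting rankings. Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} records what is left open. The longer proofs are in Appendix~\ref{app:proofs}.

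\section{Hermite moment geometry}
\label{sec:setting}

Let $\mu_0=\mathcal N(0,\mathcal C)$ on an infinite-dimensional separable Hilbert space $\X$, with $\mathcal C$ injective and of trace class. In its eigenbasis, $q=\sum_j\sqrt{\lambda_j}\,\xi_je_j$ with independent standard Gaussian coordinates. Write $\bxi=(\xi_1,\ldots,\xi_m)$, let $\gamma_m$ be its law, and let $\Pi_m$ be the projection onto the first $m$ coordinates. A \emph{likelihood} is a Borel function $L:\X\to[0,1]$ with $Z:=\int L\dd\mu_0>0$. The posterior is $\mu^y=Z^{-1}L\mu_0$, and the conditional likelihood is $L_m=\E_{\mu_0}[L\mid\bxi]$. Functions of $\bxi$ are also regarded as functions on $\X$.

We fix an arbitrary sequence of degrees $d=d_m\ge1$. Unless stated otherwise, limits are taken as $m\to\infty$, and all statements also apply along subsequences. Constants $c,C>0$ do not depend on $m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_r$ for the norm of $L^r(\mu_0)$. The symbols $\toP$ and $\Rightarrow$ denote convergence in probability and in law, with $q\sim\mu_0$.

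\subsection{Scores and captured mass}

Let $\bp=(h_\beta)_{|\beta|\le d}$ collect the $s_{d,m}=\binom{m+d}{d}$ orthonormal Hermite products, and put $K_{d,m}(\bxi,\bzeta)=\bp(\bxi)^\top\bp(\bzeta)$. For complex $|z|<1$, Mehler's formula \cite{Janson1997} reads
\[
 M_z(\bxi,\bzeta):=\sum_\beta z^{|\beta|}h_\beta(\bxi)h_\beta(\bzeta)
 =(1-z^2)^{-m/2}\exp\frac{2z\,\bxi\cdot\bzeta-z^2(|\bxi|^2+|\bzeta|^2)}{2(1-z^2)}.
\]
In particular, $K_{d,m}$ is invariant under simultaneous rotations. On the diagonal, with $u=|\bxi|^2$, we write
\begin{equation}
\begin{gathered}
 F_{m,u}(z):=(1-z^2)^{-m/2}e^{uz/(1+z)}=\sum_{n\ge0}\kappa_{n,m}(u)z^n,\\
 \K_{d,m}(u):=K_{d,m}(\bxi,\bxi)=\sum_{n\le d}\kappa_{n,m}(u).
\end{gathered}
\label{eq:F}
\end{equation}
The coefficients $\kappa_{n,m}(u)$ are nonnegative. The moment matrix $H_{d,m}=\int\bp\bp^\top L_m\dd\gamma_m$ is positive definite because $Z>0$. The Nevai score and Christoffel ratio of \cite{DengYang2026} are
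\begin{align}
 T_{d,m}(\bxi)&=\frac{\bp^\top H_{d,m}\bp}{\K_{d,m}(u)}=\int L_m\dd\pi_{d,m,\bxi},
 \qquad \dd\pi_{d,m,\bxi}:=\frac{K_{d,m}(\bxi,\cdot)^2}{\K_{d,m}(u)}\dd\gamma_m,\notag\\
 R_{d,m}(\bxi)&=\frac{\K_{d,m}(u)}{\bp^\top H_{d,m}^{-1}\bp}
 =\K_{d,m}(u)\min_{\deg p\le d,\ p(\bxi)=1}\int p^2L\dd\mu_0.
 \label{eq:R}
\end{align}
Write $T_{d,m}[f]$ for the Nevai score with a bounded function $f$ in place of $L$. Nevai's inequalities \cite{Nevai1979} are
\begin{equation}
 R_{d,m}\le T_{d,m},\qquad R_{d,m}\ge1/T_{d,m}[1/L]\quad\text{if }\inf L>0.
 \label{eq:nevai-inequality}
\end{equation}
For the first, test \eqref{eq:R} with the normalized kernel. For the second, apply Cauchy--Schwarz with weights $L$ and $1/L$ to $p(\bxi)=\int p\,K_{d,m}(\bxi,\cdot)\dd\mu_0$.

Given a score $f$ and a budget $0<\alpha<1$, let $A_\alpha^f$ be any set of prior mass $\alpha$ on which $f$ is at least as large as on the complement. The captured mass is $\capt_\alpha(f)=\mu^y(A_\alpha^f)$, and the regret is $\capt_\alpha(L)-\capt_\alpha(f)\ge0$. Neither changes under strictly increasing transformations of $f$.

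\begin{lemma}
\label{lem:ranking}
If $f_m\toP f$ and the law of $f$ has no atoms, then $\capt_\alpha(f_m)\to\capt_\alpha(f)$.
\end{lemma}

\begin{proof}
After composing with $\arctan$, we may assume $\|f_m-f\|_1\to0$. Let $A=A_\alpha^f$, with threshold $f_*$, and let $A_m=A_\alpha^{f_m}$. These sets have equal prior mass, and $\int_Af_m\dd\mu_0\le\int_{A_m}f_m\dd\mu_0$. Hence
\[
 \int_{A\triangle A_m}|f-f_*|\dd\mu_0=\int_Af\dd\mu_0-\int_{A_m}f\dd\mu_0\le\|f-f_m\|_1.
\]
Since $\mu_0(f=f_*)=0$, it follows that $\mu_0(A\triangle A_m)\to0$. Finally, $\mu^y\le\mu_0/Z$.
\end{proof}

\subsection{An exact mixture over degrees}

Let $V\subset\R^m$ be a subspace of dimension $k<m$, identified with $\R^k$. Write $\bxi=(x,\bxi')\in V\oplus V^\perp$ and $u'=|\bxi'|^2$. Define
\[
 \omega_n:=\frac{\kappa_{d-n,m-k}(u')\,\K_{n,k}(|x|^2)}{\K_{d,m}(u)}\quad(0\le n\le d),\qquad \omega_n:=0\quad(n>d).
\]

\begin{proposition}
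\label{prop:mixture}
The weights $\omega_n$ sum to one, and the $V$-marginal of $\pi_{d,m,\bxi}$ is $\sum_n\omega_n\pi_{n,k,x}$. If $L$ depends only on $x=(\xi_1,\ldots,\xi_k)$, then
\begin{equation}
 T_{d,m}(\bxi)=\sum_n\omega_nT_{n,k}(x),\qquad
 \frac1{R_{d,m}(\bxi)}=\sum_n\frac{\omega_n}{R_{n,k}(x)}.
 \label{eq:mixture}
\end{equation}
\end{proposition}

\begin{proof}
Let $K_n^\rho$ be the degree-$n$ reproducing kernel of a measure $\rho$ on $V$. Products of graded orthonormal bases show that the degree-$d$ kernel of $\rho\otimes\gamma_{m-k}$ is
\[
 \sum_{|\beta|\le d}K^\rho_{d-|\beta|}(x,x')\,h_\beta(\bxi')h_\beta(\bzeta').
\]
For $\rho=\gamma_k$, square this expression and integrate in $\bzeta'$. This gives the marginal, the normalization, and the formula for $T_{d,m}$. For $\rho=L_k\gamma_k$, evaluation on the diagonal gives the formula for $R_{d,m}$.
\end{proof}

\section{The effective Gaussian kernel}
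\label{sec:kernel}

Define $t=t_m$ and $\tau=\tau_m$ in $(0,1)$ by
\begin{equation}
 \tau=\frac{1-t}{1+t},\qquad
 \frac dm=\frac{t^2}{1-t^2}+\frac t{(1+t)^2}=\frac{(1-\tau)(1+\tau^2)}{4\tau}.
 \label{eq:tau}
\end{equation}
The middle expression increases from $0$ to $\infty$, so the solution is unique. If $d/m\to0$, then $t\sim d/m$ and $\tau\to1$. If $d/m\to\infty$, then $\tau\sim m/(4d)$. For $-\pi<\theta\le\pi$, set
\begin{equation}
 b_\theta=\sqrt{1-\tau^2}\cos\theta,\qquad
 v_\theta=\frac{1-b_\theta^2}\tau=\tau+\frac{1-\tau^2}{\tau}\sin^2\theta.
 \label{eq:bv}
\end{equation}
Let $\Theta$ have the Poisson-kernel density
\[
 \frac{1-t}{2\pi|1-\sqrt t\,e^{i\theta}|^2}=\frac{\tau}{2\pi(1-b_\theta)},
\]
and write $(b,v)=(b_\Theta,v_\Theta)$. Below, $G$ is an independent standard Gaussian vector.

\subsection{Summation of the mixture}

The weights $\omega_n$ will be compared with the probability weights
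\[
 \omega_n^*:=\frac{(1-t)t^n\K_{n,k}(|x|^2)}{F_{k,|x|^2}(t)},\qquad n\ge0.
\]

\begin{lemma}
\label{lem:abel}
For every $k\ge1$, $x\in\R^k$, and $z=\sqrt t\,e^{i\theta}$,
\begin{equation}
 |M_z(x,\cdot)|^2\gamma_k=F_{k,|x|^2}(t)\,\mathcal N(b_\theta x,v_\theta I).
 \label{eq:mehler-square}
\end{equation}
Moreover, $\sum_n\omega_n^*\pi_{n,k,x}$ is the law of $bx+\sqrt v\,G$.
\end{lemma}

\begin{proof}
Up to a constant, the logarithm of the Lebesgue density on the left of \eqref{eq:mehler-square}, at the point $x'$, is
\[
 \frac{2(1-t)\sqrt t\cos\theta}{|1-z^2|^2}\,x\cdot x'-\frac{1-t^2}{2|1-z^2|^2}\,|x'|^2.
\]
The variance is therefore $|1-z^2|^2/(1-t^2)=v_\theta$, and the mean is $2\sqrt t\cos\theta\,x/(1+t)=b_\theta x$. By orthonormality the total mass is $M_t(x,x)=F_{k,|x|^2}(t)$. Since $\sum_nK_{n,k}z^n=M_z/(1-z)$, Parseval's identity gives
\[
 \sum_nt^nK_{n,k}(x,x')^2=\int_{-\pi}^\pi\frac{|M_z(x,x')|^2}{|1-z|^2}\frac{\dd\theta}{2\pi}.
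\]
Substituting \eqref{eq:mehler-square} proves the second assertion.
\end{proof}

\subsection{Asymptotics of the weights}

The comparison follows the equivalence-of-ensembles method, in which a fixed total is replaced by an exponential tilt \cite{DiaconisFreedman1988}. Put
\[
 P_{a,u}(j):=\frac{t^j\kappa_{j,a}(u)}{F_{a,u}(t)}\quad(j\ge0),\qquad P_{a,u}(j):=0\quad(j<0),\qquad w_m:=\frac{\sqrt{mt}}{1-t}.
\]
Equation \eqref{eq:tau} says that the probability distribution $P_{m,m}$ has mean $d$.

\begin{lemma}[Local limit estimates]
\label{lem:local}
Fix $k\ge0$ and $A>0$, and let $a=m-k$. For large $m$, uniformly in $|u-m|\le A\sqrt m$,
\[
 \sup_jP_{a,u}(j)\le\frac C{w_m},\qquad P_{a,u}(d)\ge\frac c{w_m},\qquad
 \max_{0\le n\le1+At/(1-t)}\left|\frac{P_{a,u}(d-n)}{P_{a,u}(d)}-1\right|=o(1).
\]
When $t\ge1/2$, the first estimate holds for all $u\ge0$.
\end{lemma}

\noindent\emph{See Appendix~\ref{app:local} for the proof.}

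By Markov's inequality, any nonnegative integer random variables $N=N_m$ satisfying $\E(N-1)_+\le Ct/(1-t)$ then obey
\begin{equation}
 \E\left|\frac{P_{a,u}(d-N)}{P_{a,u}(d)}-1\right|\longrightarrow0,
 \label{eq:averaging}
\end{equation}
uniformly in the same range of $u$.

\begin{proposition}
\label{prop:marginal}
Fix $k\ge1$ and $A>0$. The following hold for large $m$, uniformly in $|u-m|\le A\sqrt m$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The diagonal satisfies
\[
 t^d\K_{d,m}(u)\ge\frac{c\,F_{m,u}(t)}{\sqrt{mt}},\qquad
 \frac{\K_{d,m}'(u)}{\K_{d,m}(u)}=(1+o(1))\frac{1-\tau}2.
\]
\item If $\dim V=k$ and $|x|\le A$, the total-variation distance between the $V$-marginal of $\pi_{d,m,\bxi}$ and the law of $bx+\sqrt v\,G$ is $o(1)$.
\item If $t\ge1/2$, the marginal of $\pi_{d,m,\bxi}$ in the direction $\bxi/|\bxi|$ is at most $C$ times the law of $b|\bxi|+\sqrt v\,G$.
\end{enumerate}
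\end{proposition}

\begin{proof}
Apply \eqref{eq:averaging} with a geometric variable to get
\[
 D:=\frac{(1-t)t^d\K_{d,m}(u)}{F_{m,u}(t)}=\sum_{n\ge0}(1-t)t^nP_{m,u}(d-n)=(1+o(1))P_{m,u}(d).
\]
Thus $D\ge c/w_m$, which is the lower bound in (i). Differentiating $F_{m,u}(z)/(1-z)$ in $u$ gives $\K'_{d,m}=\sum_{n\text{ odd}}\kappa_{d-n,m}$. Apply \eqref{eq:averaging} with the weights $(1-t^2)t^{n-1}$ on odd $n$ and divide. The result is $\K'_{d,m}/\K_{d,m}\sim t/(1+t)=(1-\tau)/2$.

Since $F_{m,u}=F_{k,|x|^2}F_{m-k,u'}$, we have
\begin{equation}
 \omega_n=\omega_n^*\,P_{m-k,u'}(d-n)/D.
 \label{eq:weight-ratio}
\end{equation}
The mean of $(\omega_n^*)$ is
\[
 \frac{kt^2}{1-t^2}+\frac{|x|^2t}{(1+t)^2}+\frac t{1-t}\le(k+|x|^2+1)\frac t{1-t}.
\]
Both families of weights sum to one, so \eqref{eq:averaging} gives $\sum_n|\omega_n-\omega_n^*|\to0$ in case (ii). In case (iii) we have $k=1$ and $u'=0$. The last assertion of Lemma~\ref{lem:local} and \eqref{eq:weight-ratio} then give $\omega_n\le C\omega_n^*$. Proposition~\ref{prop:mixture} and Lemma~\ref{lem:abel} complete both cases.
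\end{proof}

\subsection{Total displacement}

From now on, let $\bzeta$ have conditional law $\pi_{d,m,\bxi}$ given $q$. Put $\Delta=\bzeta-\bxi$ and $\Delta_\parallel=\Delta\cdot\bxi/|\bxi|$. The laws of $\bzeta$ and $\Delta$ are rotation invariant. With an independent $W\sim\mu_0$, define
\begin{equation}
 q'=\sum_{j\le m}\sqrt{\lambda_j}\,\zeta_je_j+(I-\Pi_m)W,\qquad\text{so that}\qquad T_{d,m}=\E[L(q')\mid q].
 \label{eq:lift}
\end{equation}

\begin{proposition}
\label{prop:displacement}
Suppose $d/m\to\infty$, and let $Y$ be a standard Cauchy variable. Then
\begin{equation}
 \frac{|\Delta|^2}{m\tau}\Rightarrow1+Y^2,\qquad
 \Delta_\parallel=O_{\Pp}\bigl(\sqrt\tau+\tau^2\sqrt m\bigr).
 \label{eq:displacement}
\end{equation}
If also $m\tau\to\infty$, then $(|\bzeta|^2-|\bxi|^2)/(m\tau)\Rightarrow1+Y^2$.
\end{proposition}

\begin{proof}
As $\tau\to0$, the density of $\Theta/\tau$ converges pointwise to the Cauchy density. Hence $(1-b)/\tau^2$ is tight and $v/\tau\Rightarrow1+Y^2$. Since $|\bxi|^2=m+O_\Pp(\sqrt m)$, Proposition~\ref{prop:marginal}(iii) gives the estimate for $\Delta_\parallel$.

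Write $\Delta=|\Delta|U$, with $U$ uniform on the unit sphere. For fixed $k$, Proposition~\ref{prop:marginal}(ii) gives
\[
 \frac{|\Delta|^2}{m\tau}\cdot\frac mk\sum_{j\le k}U_j^2
 =\frac1{k\tau}\sum_{j\le k}\Delta_j^2\ \Rightarrow\ (1+Y^2)\cdot\frac1k\sum_{j\le k}G_j^2.
\]
The second factors at the two ends have mean one and variance at most $2/k$. Letting $k\to\infty$ proves the first limit. The last assertion follows from $|\bzeta|^2-|\bxi|^2=|\Delta|^2+2|\bxi|\Delta_\parallel$, because $|\bxi|\Delta_\parallel/(m\tau)=O_\Pp((m\tau)^{-1/2}+\tau)$.
\end{proof}

The squared radius thus increases by an amount of order $m\tau\sim m^2/(4d)$, while its prior fluctuations have order $\sqrt m$. The two are comparable when $d$ has order $m^{3/2}$.

\section{Function-space consistency}
\label{sec:consistency}

\subsection{Continuous likelihoods}

For $0<\tau\le1$, with $(b,v)$ as in \eqref{eq:bv}, define
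\[
 \mathcal T_\tau L(q):=\E\,L\bigl(bq+\sqrt v\,W\bigr),\qquad \mathcal T_0L:=L.
\]
Note that $\mathcal T_1L=Z$. Since $v=(1-b^2)/\tau$, this move is a preconditioned Crank--Nicolson proposal \cite{Cotter2013} with random step size for the inflated prior $\mu_\tau=\mathcal N(0,\mathcal C/\tau)$.

\begin{theorem}[Threshold for continuous likelihoods]
\label{thm:continuous}
Let $L$ be a continuous likelihood.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\tau_m\to\tau_*\in[0,1]$, then $T_{d,m}\to\mathcal T_{\tau_*}L$ in $L^2(\mu_0)$.
\item If $L$ is not constant, then $T_{d,m}\to L$ in $L^2(\mu_0)$ if and only if $d/m\to\infty$. The same holds for $R_{d,m}$ when $\inf L>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The law of $(b,v)$ is weakly continuous in $\tau\in[0,1]$ if we set $(b,v)=(1,0)$ at $\tau=0$. Proposition~\ref{prop:marginal}(ii) therefore proves (i) for each function $L\circ\Pi_k$. It also shows that the laws of $\Pi_kq'$ are tight.

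By rotation invariance, $\zeta_1$ is the product of $|\bzeta|/\sqrt m$ and an independent, asymptotically standard normal variable. Hence $|\bzeta|^2/m$ is tight. Rotation invariance also gives
\[
 \E\bigl[\|(I-\Pi_k)q'\|_\X^2\bigm||\bzeta|\bigr]\le\max\{1,|\bzeta|^2/m\}\sum_{j>k}\lambda_j.
\]
The laws of $q'$ are consequently tight in $\X$. Since $L\circ\Pi_k\to L$ uniformly on compact sets,
\[
 \lim_{k\to\infty}\sup_m\E|L(q')-L(\Pi_kq')|=0.
\]
Also $\mathcal T_{\tau_*}(L\circ\Pi_k)\to\mathcal T_{\tau_*}L$ pointwise. All these functions are bounded by one, so (i) follows from \eqref{eq:lift}.

If $d/m\to\infty$, then $\tau_*=0$ and $T_{d,m}\to L$. When $\inf L>0$ we also have $T_{d,m}[1/L]\to1/L$, and \eqref{eq:nevai-inequality} gives $R_{d,m}\to L$.

Conversely, suppose that one of the scores converges to $L$ while $\tau_m\to\tau_*>0$ along a subsequence. By (i) and $R_{d,m}\le T_{d,m}$, we have $L\le\mathcal T_{\tau_*}L$ almost everywhere. Both sides are continuous and $\mu_0$ has full support, so the inequality holds everywhere. The operator preserves $\mu_{\tau_*}$, and hence equality holds $\mu_{\tau_*}$-almost everywhere. On the $n$th Wiener chaos of $\mu_{\tau_*}$ it acts as multiplication by $\E b^n$, which has modulus at most $\sqrt{1-\tau_*^2}<1$ for $n\ge1$. Thus $L$ is constant $\mu_{\tau_*}$-almost everywhere, and by continuity it is constant.
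\end{proof}

Since $s_{d,m}\ge(d/m)^m$, consistency forces the basis size to grow faster than any exponential in $m$. This is so even for an analytic likelihood that depends on one coordinate.

\subsection{Measurable likelihoods}

The framework of \cite{DengYang2026} assumes only that $L$ is bounded and measurable. Closeness of $q'$ to $q$ is then insufficient, because $q'$ may fall in sets of negligible prior mass.

\begin{lemma}[Contiguity]
\label{lem:contiguity}
Suppose $\liminf d/m^{3/2}>0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $m$ and all Borel sets $S\subset\R^m$,
\[
 \Pp(\bzeta\in S)\le\varepsilon+C_\varepsilon\gamma_m(S)^{1/2}.
\]
\end{lemma}

\noindent\emph{See Appendix~\ref{app:contiguity} for the proof.}

\begin{theorem}[Threshold for measurable likelihoods]
\label{thm:measurable}
The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
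\item $\liminf d/m^{3/2}>0$;
\item $T_{d,m}\to L$ in $L^2(\mu_0)$ for every likelihood $L$;
\item $R_{d,m}\to L$ in $L^2(\mu_0)$ for every likelihood with $\inf L>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Choose a continuous likelihood $\widetilde L$ with $\|L-\widetilde L\|_1\le\delta^2$, and put $g=\E_{\mu_0}[\,|L-\widetilde L|\mid\bxi]$. Then $0\le g\le1$ and $\gamma_m(g>\delta)\le\delta$. For large $m$, Lemma~\ref{lem:contiguity} gives
\[
 \|T_{d,m}[L]-T_{d,m}[\widetilde L]\|_1\le\E g(\bzeta)\le\delta+\varepsilon+C_\varepsilon\sqrt\delta.
\]
Theorem~\ref{thm:continuous}(i) gives $T_{d,m}[\widetilde L]\to\widetilde L$. Letting $m\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$ proves (b). Statement (b) implies (c) by \eqref{eq:nevai-inequality}.

Now suppose that $d/m^{3/2}\to0$ along a subsequence. We show that (c) fails. By Theorem~\ref{thm:continuous}(ii) we may assume $d/m\to\infty$, so that $\tau\sqrt m\to\infty$ along the subsequence. Let
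\[
 S_m=\{q:\xi_1^2+\cdots+\xi_m^2>m+m\tau/2\}.
\]
Chebyshev's inequality gives $\mu_0(S_m)\le8/(m\tau^2)\to0$, whereas Proposition~\ref{prop:displacement} gives $\Pp(q'\in S_m)\to1$. Thin the subsequence so that the union $S$ of its sets $S_m$ has $\mu_0(S)\le1/2$, and take $L=1-\frac12\mathbf 1_S$. Then $\frac12\le R_{d,m}\le T_{d,m}$, and along this subsequence
\[
 \E T_{d,m}\le1-\tfrac12\Pp(q'\in S_m)\longrightarrow\tfrac12.
\]
Both scores tend to $1/2$ along it, although $L=1$ on a set of prior mass at least $1/2$.
\end{proof}

\section{Screening without consistency}
\label{sec:ranking}

\subsection{Quadratic rankings at low degree}

A score that tends to a constant may still order the candidates in a definite way. The next lemma lets us identify this order without any regularity of $L$.

\begin{lemma}
\label{lem:fixed-degree}
Fix $d\ge1$. There is $c=c(d,Z)>0$ such that $H_{d,m}\succeq cI$ for all $m$. Moreover, for every mean-zero $g\in L^2(\gamma_m)$ and every symmetric matrix $A$,
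\begin{equation}
 \Bigl\|\int g\,\bp\bp^\top\dd\gamma_m\Bigr\|_{\mathrm F}\le C_dm^{\frac{d-1}2}\|g\|_2,\qquad
 \|\bp^\top A\bp-\tr A\|_2\le C_dm^{\frac{d-1}2}\|A\|_{\mathrm F}.
 \label{eq:frobenius}
\end{equation}
\end{lemma}

\noindent\emph{See Appendix~\ref{app:fixed-degree} for the proof.}

Let $\ba$ and $\Sigma$ be the posterior mean and covariance of the sequence $(\xi_j)_{j\ge1}$. Bessel's inequality for $L/Z$ shows that $\ba\in\ell^2$ and that $\Sigma-I$ is Hilbert--Schmidt. The lemma with $d=1$ gives $\Sigma\succeq cI$. For $\mathbf b\in\ell^2$ and a symmetric Hilbert--Schmidt matrix $B$, the series
\[
 Q[\mathbf b,B]:=2\sum_jb_j\xi_j+\sum_{i,j}B_{ij}(\xi_i\xi_j-\delta_{ij})
\]
converges in $L^2(\mu_0)$, with squared norm $4|\mathbf b|^2+2\|B\|_{\mathrm F}^2$. Define
\begin{equation}
 Q_T:=Q[\ba,\ \Sigma+\ba\ba^\top-I],\qquad Q_R:=Q[\Sigma^{-1}\ba,\ I-\Sigma^{-1}].
 \label{eq:quadratics}
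\end{equation}
Up to an additive constant, $Q_R/2$ is the logarithm of the density of $\mathcal N(\ba,\Sigma)$ with respect to the prior law of the coordinates.

\begin{theorem}[Limiting rankings]
\label{thm:quadratic}
Assume either that $d$ is fixed and $L$ is any likelihood, or that $d=o(m)$ and $L$ depends on finitely many coordinates. Then there are constants $c_m^T,c_m^R\to Z$ such that
\[
 \frac m{dZ}\bigl(T_{d,m}-c_m^T\bigr)\toP Q_T,\qquad
 \frac m{dZ}\bigl(R_{d,m}-c_m^R\bigr)\toP Q_R.
\]
If $(\ba,\Sigma)\ne(0,I)$, then for every budget $\alpha$,
\[
 \capt_\alpha(T_{d,m})\to\capt_\alpha(Q_T),\qquad \capt_\alpha(R_{d,m})\to\capt_\alpha(Q_R).
\]
\end{theorem}

\noindent\emph{See Appendix~\ref{app:quadratic} for the proof.}

The matrix $H_{d,m}$ contains posterior moments through order $2d$, but only those of the first two orders survive in the rankings. Raising the degree from one to any other fixed value changes neither limit.

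\subsection{Linear observations}

When the posterior is Gaussian, the Christoffel ratio can be described in all regimes at once. We absorb the noise covariance into the observation map and the data.

\begin{theorem}[The Christoffel ratio as a tempered likelihood]
\label{thm:linear}
Let $L(q)=\exp(-\frac12|\mathcal Gq-y|^2)$, where $\mathcal G$ is a nonzero bounded linear map from $\X$ to a Euclidean space. Put $\mathfrak D=\det(I+\mathcal G\mathcal C\mathcal G^*)$. For every sequence of degrees $d_m\ge1$,
\begin{equation}
 \frac1{1-\tau_m}\log\frac{R_{d,m}}Z\toP\log\frac L{Z\sqrt{\mathfrak D}}.
 \label{eq:tempered}
\end{equation}
Consequently the regret of $R_{d,m}$ tends to zero at every budget $0<\alpha<1$.
\end{theorem}

\begin{proof}
The posterior law of $\bxi$ is a Gaussian $\mathcal N(\ba_m,\Sigma_m)$. Here $\Sigma_m$ is the leading block of $\Sigma=(I+B^*B)^{-1}$, where $B$ is the matrix of $\mathcal G\mathcal C^{1/2}$. Since $\Sigma-I$ has finite rank, $\det\Sigma_m\to\det\Sigma=1/\mathfrak D$. Put $u^*=|\Sigma_m^{-1/2}(\bxi-\ba_m)|^2$. An affine change of variables in \eqref{eq:R} gives the exact formula
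\[
 R_{d,m}=Z\,\frac{\K_{d,m}(u)}{\K_{d,m}(u^*)}.
\]
The density of $\mathcal N(\ba_m,\Sigma_m)$ with respect to $\gamma_m$ is $L_m/Z$, and $L_m\to L$ almost surely by martingale convergence. Therefore
\[
 u-u^*=2\log\frac{L_m}Z+\log\det\Sigma_m\longrightarrow2\log\frac L{Z\sqrt{\mathfrak D}}\quad\text{almost surely}.
\]
In particular, both $u$ and $u^*$ equal $m+O_\Pp(\sqrt m)$. Integrating the logarithmic derivative in Proposition~\ref{prop:marginal}(i) from $u^*$ to $u$ proves \eqref{eq:tempered}. Its left side is a strictly increasing function of $R_{d,m}$, and the law of $\log L$ has no atoms. Lemma~\ref{lem:ranking} gives the last assertion.
\end{proof}

If $\tau_m\to\tau_*$, the ratio converges to a constant multiple of $L^{1-\tau_*}$. A shortage of degree thus acts like an increase of the noise variance, which preserves the order of the candidates. When $d/m\to\infty$ the limit is $L/\sqrt{\mathfrak D}$, which differs from $L$. The hypothesis $\inf L>0$ in Section~\ref{sec:consistency} therefore cannot be removed.

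\section{Closed-form examples}
\label{sec:examples}

In both examples $d=o(m)$. We first let $m\to\infty$ and then let the noise level $\sigma$ tend to zero.

\subsection{A scalar linear observation}

Let $L=\exp[-(\xi_1-1)^2/(2\sigma^2)]$. The posterior mean of $\xi_1$ is $a=(1+\sigma^2)^{-1}$ and its variance is $1-a$. Up to additive constants, \eqref{eq:quadratics} gives
\[
 Q_R=-\sigma^{-2}(\xi_1-1)^2,\qquad Q_T=-a(1-a)\bigl(\xi_1-1-\sigma^{-2}\bigr)^2.
\]
The Christoffel ranking retains an interval centered at the datum $1$. The Nevai ranking retains one centered at $1+\sigma^{-2}$. For $\alpha=0.05$, the left endpoint of the latter tends to the normal quantile $1.64\ldots$, while the posterior concentrates at $1$. Hence
\[
 \lim_{\sigma\to0}\lim_{m\to\infty}\capt_{0.05}(R_{d,m})=1,\qquad
 \lim_{\sigma\to0}\lim_{m\to\infty}\capt_{0.05}(T_{d,m})=0.
\]

\subsection{A bimodal posterior}

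Let $L=\exp[-(\xi_1^2-\frac12)^2/(2\sigma^2)]$. The posterior concentrates at $\xi_1=\pm2^{-1/2}$, with mean zero and variance tending to $1/2$. For small $\sigma$, both $Q_T$ and $Q_R$ are negative multiples of $\xi_1^2-1$. At $\alpha=1/2$ they retain the set $|\xi_1|\le0.674\ldots$, which contains neither mode. Both captured masses tend to zero, although half of the prior is retained. In contrast, if $d/m\to\infty$, the Nevai regret vanishes for each $\sigma$ by Theorem~\ref{thm:continuous} and Lemma~\ref{lem:ranking}.

\section{Conclusion}
\label{sec:conclusion}

For a Gaussian prior, the ratio of degree to feature dimension determines what the two scores measure. At fixed degree they rank by posterior mean and covariance alone. At degree proportional to $m$, the Nevai score averages a continuous likelihood over a move that preserves an inflated prior. Consistency begins at $d/m\to\infty$ for continuous likelihoods, and at order $m^{3/2}$ for the class of all measurable ones. On linear problems the Christoffel ranking is asymptotically optimal throughout.

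These results offer a mechanism for the gap between the scores reported in \cite{DengYang2026}. They are limits without rates, however, and do not certify the values observed there at $m=8$. They concern population scores, apart from the finite-pilot extension at the end of Appendix~\ref{app:quadratic}. We have not identified the limit of the Christoffel ratio for a general nonlinear likelihood when $d/m$ tends to a positive constant. The proofs use rotation invariance, and we make no claim about thresholds for other priors.

\appendix
\section{Remaining proofs}
\label{app:proofs}

\subsection{Local limit estimates}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
The characteristic function of $P=P_{a,u}$ is $\phi(\theta)=F_{a,u}(te^{i\theta})/F_{a,u}(t)$. By \eqref{eq:F},
\begin{equation}
 |\phi(\theta)|=\left(1+\frac{4t^2\sin^2\theta}{(1-t^2)^2}\right)^{-a/4}e^{-u\psi(\theta)},\qquad
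 \psi(\theta)=\frac{t(1-t)(1-\cos\theta)}{(1+t)|1+te^{i\theta}|^2}.
 \label{eq:modulus}
\end{equation}
If $t\ge1/2$ and $m$ is large, Bernoulli's inequality gives
\begin{equation}
 |\phi(\theta)|\le(1+cw_m^2\sin^2\theta)^{-1}e^{-u\psi(\theta)}.
 \label{eq:envelope}
\end{equation}
Fourier inversion then yields $\sup_jP(j)\le C/w_m$ for every $u\ge0$.

For the other assertions it suffices to consider an arbitrary sequence $u=u_m$ in the stated range. By passing to subsequences, we may assume that $d$ is constant or tends to infinity, and that $t$ stays on one side of $1/2$.

If $d$ is constant, then $mt\to d$, $w_m^2\to d$, and $\phi(\theta)\to\exp(d(e^{i\theta}-1))$. Thus $P$ converges to the Poisson law of mean $d$, whose masses at $d-1$ and $d$ are equal and positive. For large $m$ only $n=0,1$ occur in the maximum, so the assertions follow.

Let $d\to\infty$, so that $mt\to\infty$. The mean and variance of $P$ are
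\[
 \mathsf m=\frac{at^2}{1-t^2}+\frac{ut}{(1+t)^2}=d+O(w_m),\qquad
 \mathsf s^2=\frac{2at^2}{(1-t^2)^2}+\frac{ut(1-t)}{(1+t)^3}\asymp w_m^2.
\]
For $z=te^{i\theta}$ with $|\theta|\le\pi/2$ we have $|1+z|\ge1$, and hence
\[
 |(\log\phi)'''(\theta)|=\Bigl|4a\sum_{j\ge1}j^2z^{2j}+\frac{uz(1-4z+z^2)}{(1+z)^4}\Bigr|
 \le\frac{Cmt}{(1-t)^3}=\frac{Cw_m^3}{\sqrt{mt}}.
\]
It follows that $e^{-i\mathsf mx/\mathsf s}\phi(x/\mathsf s)\to e^{-x^2/2}$ for each real $x$.

If $t\le1/2$, then \eqref{eq:modulus} gives $|\phi(\theta)|\le e^{-cw_m^2\theta^2}$ on $[-\pi,\pi]$, which is an integrable majorant in $x=\mathsf s\theta$. If $t\ge1/2$, split the circle into the arcs $\theta=x/\mathsf s$ and $\theta=\pi+x/\mathsf s$, with $|x|\le\pi\mathsf s/2$. On both, \eqref{eq:envelope} supplies the majorant $(1+cx^2)^{-1}$. On the second arc, for fixed $x$ and large $m$,
\[
 |1+te^{i\theta}|\le1-t+|x|/\mathsf s\le2(1-t),
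\]
because $\mathsf s(1-t)\to\infty$. There $\psi\ge1/8$, and so $\phi\to0$.

In either case, Fourier inversion and dominated convergence give
\[
 \sup_j\left|\mathsf sP(j)-(2\pi)^{-1/2}e^{-(j-\mathsf m)^2/(2\mathsf s^2)}\right|\longrightarrow0.
\]
Since $d-\mathsf m=O(\mathsf s)$ and $1+At/(1-t)=o(\mathsf s)$, all three estimates follow.
\end{proof}

\subsection{Contiguity}\label{app:contiguity}
\begin{proof}[Proof of Lemma~\ref{lem:contiguity}]
The hypothesis gives $m\tau^2\le C$. Put $r=|\Delta|^2/(m\tau)$. For $B\ge2$, let $\Omega_B$ be the event
\[
 |u-m|\le B\sqrt m,\qquad |\Delta_\parallel|\le B\sqrt\tau,\qquad 1+B^{-1}\le r\le B.
\]
As $\tau^2\sqrt m=O(\tau)$, by \eqref{eq:displacement} we can fix $B$ so that $\Pp(\Omega_B)\ge1-\varepsilon$ for large $m$. Constants below may depend on $B$.

\emph{Step 1: a pointwise bound on $\Omega_B$.}
Let $f(\bzeta\mid\bxi)$ be the Lebesgue density of $\pi_{d,m,\bxi}$, and let $\varphi_\theta$ be that of $\mathcal N(b_\theta\bxi,v_\theta I)$. Apply Cauchy's coefficient formula to $M_z/(1-z)$ on the circle $|z|=\sqrt t$, where $|1-z|\ge\tau/2$. Together with \eqref{eq:mehler-square} and Proposition~\ref{prop:marginal}(i), it gives
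\[
 f(\bzeta\mid\bxi)\le C\sqrt m\left(\frac1\tau\int_{-\pi}^\pi\varphi_\theta(\bzeta)^{1/2}\dd\theta\right)^2.
\]
Projection onto $\bxi^\perp$ shows that $|\bzeta-b_\theta\bxi|^2\ge m\tau r-B^2\tau$. Also $v_\theta\ge\tau$. With $J(x)=x-1-\log x$, we obtain
\[
 \varphi_\theta(\bzeta)\le e^{B^2/2}(2\pi e\tau r)^{-m/2}\exp\{-\tfrac m2J(\tau r/v_\theta)\}.
\]
We claim that
\begin{equation}
 \frac1\tau\int_{-\pi}^\pi\exp\{-\tfrac m4J(\tau r/v_\theta)\}\dd\theta\le\frac C{\sqrt m}.
 \label{eq:laplace}
\end{equation}
By symmetry it suffices to integrate over $[0,\pi/2]$. Set $x=\tau^{-1}\sqrt{1-\tau^2}\sin\theta$ and $x_0=\sqrt{r-1}\in[B^{-1/2},B^{1/2}]$. Then
\[
 J(\tau r/v_\theta)=J\!\left(\frac{1+x_0^2}{1+x^2}\right)\ge c\log\bigl(1+(x-x_0)^2\bigr).
\]
Indeed, the quotient of the middle term by the logarithm is continuous and positive for $x\ge0$, $x\ne x_0$. It tends to $2x_0^2/(1+x_0^2)^2$ as $x\to x_0$ and to $1$ as $x\to\infty$, uniformly in $x_0$.

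On $[0,\pi/3]$ we have $\dd\theta\le3\tau\dd x$ for large $m$. This part contributes at most $3\int_\R(1+x^2)^{-cm/4}\dd x\le Cm^{-1/2}$. On $[\pi/3,\pi/2]$ we have $x-x_0\ge1/(2\tau)$ for large $m$. That part contributes at most $\tau^{-1}(2\tau)^{cm/2}=o(m^{-1/2})$. This proves \eqref{eq:laplace}. Consequently, on $\Omega_B$,
\[
 f(\bxi+\Delta\mid\bxi)\le g(\Delta):=\frac C{\sqrt m}\left(\frac m{2\pi e|\Delta|^2}\right)^{m/2}\mathbf 1\{m\tau\le|\Delta|^2\le Bm\tau\}.
\]

\emph{Step 2: comparison with an independent displacement.}
By Stirling's formula, the unit sphere in $\R^m$ has area asymptotic to $\sqrt{m/\pi}\,(2\pi e/m)^{m/2}$. Polar integration therefore gives $\int g\le C$. Let $X$ and $X'$ have density $g/\int g$, independently of each other and of $\bxi$. Then
\[
 \Pp(\{\bzeta\in S\}\cap\Omega_B)\le C\,\Pp(\bxi+X\in S).
\]
We finish with the second-moment computation familiar from Gaussian testing \cite{IngsterSuslina2003}. The density of $\bxi+X$ with respect to $\gamma_m$ is $x\mapsto\E e^{X\cdot x-|X|^2/2}$, whose squared $L^2(\gamma_m)$ norm is $\E e^{X\cdot X'}$. A uniform point $U$ of the sphere satisfies $\E e^{\lambda U_1}\le e^{\lambda^2/(2m)}$. Since $X$ is rotation invariant and $|X||X'|\le Bm\tau$,
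\[
 \E e^{X\cdot X'}\le e^{B^2m\tau^2/2}\le C.
\]
Cauchy--Schwarz gives $\Pp(\bxi+X\in S)\le C\gamma_m(S)^{1/2}$, and the lemma follows.
\end{proof}

\subsection{Fixed-degree matrix estimates}\label{app:fixed-degree}
\begin{proof}[Proof of Lemma~\ref{lem:fixed-degree}]
The Carbery--Wright inequality \cite{CarberyWright2001} states that a polynomial of degree at most $d$ with $\|p\|_2=1$ satisfies $\gamma_m(|p|\le\varepsilon)\le Cd\,\varepsilon^{1/d}$, with an absolute constant $C$. Choose $\varepsilon$ so that the right side is $Z/2$. Since $L\le1$, we obtain $\int p^2L\dd\mu_0\ge\varepsilon^2Z/2$. This is the lower bound on $H_{d,m}$.

Expand $g=\sum_{\eta\ne0}g_\eta h_\eta$. The $(\beta,\beta')$ entry of $\int g\,\bp\bp^\top\dd\gamma_m$ is $\sum_\eta g_\eta c_{\beta\beta'\eta}$, where $c_{\beta\beta'\eta}=\int h_\beta h_{\beta'}h_\eta\dd\gamma_m$. This integral factors over the coordinates and vanishes unless
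\[
 |\beta_j-\beta_j'|\le\eta_j\le\beta_j+\beta'_j\quad\text{for all }j.
\]
In that case at most $2d$ factors differ from one, so $|c_{\beta\beta'\eta}|\le C_d$. Each pair $(\beta,\beta')$ admits at most $4^d$ indices $\eta$.

Now fix an admissible $\eta\ne0$. Its support has at most $2d$ elements, and at least one of $\beta,\beta'$ is nonzero there. Off that support $\beta$ and $\beta'$ agree, so their common part has degree at most $d-1$. Each $\eta$ thus admits at most $C_dm^{d-1}$ pairs. Applying Cauchy--Schwarz to each entry and summing proves the first inequality in \eqref{eq:frobenius}. The second is its dual, since $\int\bp^\top A\bp\dd\gamma_m=\tr A$ and
\[
 \int g\,\bp^\top A\bp\dd\gamma_m=\tr\Bigl(A\int g\,\bp\bp^\top\dd\gamma_m\Bigr).\qedhere
\]
\end{proof}

\subsection{Limiting rankings}\label{app:quadratic}
\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
\emph{Step 1: finitely many coordinates.}
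Let $L$ depend on $x=(\xi_1,\ldots,\xi_k)$, and let $d=o(m)$, so that $t\sim d/m\to0$. We work on the event $|x|\le A$, $|u'-m|\le A\sqrt m$, whose probability is close to one for large $A$. We first show that
\begin{equation}
 \K_{n,k}(|x|^2)\le\frac{\K_{n,k}(|x|^2)}{R_{n,k}(x)}=\max_{p\ne0,\ \deg p\le n}\frac{p(x)^2}{\int p^2L\dd\gamma_k}\le C^{n+1}.
 \label{eq:remez}
\end{equation}
Only the last inequality needs proof. Take a ball $\mathcal B\supset\{|x|\le A\}$ with a subset $S_0$ of positive volume on which the Lebesgue density of $L\gamma_k$ is bounded below. By Markov's inequality, $p^2\le C\int p^2L\dd\gamma_k$ on a set $S\subset S_0$ of at least half that volume. The Remez inequality \cite{BrudnyiGanzburg1973},
\[
 \sup_{\mathcal B}|p|\le\bigl(4k\operatorname{vol}\mathcal B/\operatorname{vol}S\bigr)^n\sup_S|p|,
\]
then gives \eqref{eq:remez}.

By \eqref{eq:weight-ratio},
\[
 \frac{\omega_n}{\omega_0}=t^n\K_{n,k}(|x|^2)\frac{P_{m-k,u'}(d-n)}{P_{m-k,u'}(d)}.
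\]
Lemma~\ref{lem:local} and \eqref{eq:remez} show that $\omega_0\to1$ and $\omega_1\sim t(1+|x|^2)$. They also show that the terms with $n\ge2$ contribute $O(t^2)$ to $\sum_n\omega_n$ and to both sums in \eqref{eq:mixture}. We have $T_{0,k}=R_{0,k}=Z$. With $\ba$ and $\Sigma$ restricted to the first $k$ coordinates, the degree-one scores satisfy
\begin{align*}
 (1+|x|^2)\,T_{1,k}&=Z\bigl(1+2\ba\cdot x+x^\top(\Sigma+\ba\ba^\top)x\bigr),\\
 (1+|x|^2)/R_{1,k}&=Z^{-1}\bigl(1+(x-\ba)^\top\Sigma^{-1}(x-\ba)\bigr).
\end{align*}
Hence there are real constants $c_1,c_2$ with
\begin{equation}
 \frac md(T_{d,m}-Z)\toP ZQ_T+c_1,\qquad
 \frac md\Bigl(\frac1{R_{d,m}}-\frac1Z\Bigr)\toP-\frac{Q_R}Z+c_2.
 \label{eq:cylinder-limit}
\end{equation}
Taking reciprocals in the second relation gives the asserted limits in this case.

\emph{Step 2: an arbitrary likelihood at fixed degree.}
Write $H=H_{d,m}$. For a symmetric matrix $A$, put $\bar A=\tr A/s_{d,m}$ and
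\[
 \Phi_m[A]:=(d-1)!\,m^{1-d}\,\bp^\top(A-\bar AI)\bp.
\]
This function has mean zero, is linear in $A$, and vanishes for $A=I$. By \eqref{eq:frobenius},
\begin{equation}
 \|\Phi_m[A]\|_2\le Cm^{(1-d)/2}\|A\|_{\mathrm F}.
 \label{eq:Phi-bound}
\end{equation}
For $0\le k\le m$, let $H_{(k)}$ be the moment matrix of the likelihood $L_k$, at the same $d$ and $m$. Thus $H_{(0)}=ZI$. All these likelihoods have evidence $Z$. Lemma~\ref{lem:fixed-degree} and the identity $H^{-1}-H_{(k)}^{-1}=H^{-1}(H_{(k)}-H)H_{(k)}^{-1}$ give
\begin{equation}
 \|H-H_{(k)}\|_{\mathrm F}+\|H^{-1}-H_{(k)}^{-1}\|_{\mathrm F}\le Cm^{(d-1)/2}\|L-L_k\|_2,
 \label{eq:stability}
\end{equation}
with $C$ independent of $k$.

The case $k=0$ shows that $\Phi_m[H]$ and $\Phi_m[H^{-1}]$ are bounded in $L^2$. Since $|\bar A|\le\|A\|_{\mathrm F}/\sqrt{s_{d,m}}$, it also shows that $\bar H\to Z$ and $\overline{H^{-1}}\to1/Z$. Taking $A=I$ in \eqref{eq:frobenius} yields $d!\,\K_{d,m}/m^d\toP1$. Therefore
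\begin{equation}
 \frac md(T_{d,m}-\bar H)=\Phi_m[H]+o_\Pp(1),\qquad
 \frac md\Bigl(\frac1{R_{d,m}}-\overline{H^{-1}}\Bigr)=\Phi_m[H^{-1}]+o_\Pp(1).
 \label{eq:Phi-scores}
\end{equation}

Let $Q_T^{(k)}$ and $Q_R^{(k)}$ be the functions \eqref{eq:quadratics} for $L_k$. Apply \eqref{eq:cylinder-limit} and \eqref{eq:Phi-scores} to $L_k$. They show that $\Phi_m[H_{(k)}]-ZQ_T^{(k)}$ differs from a deterministic sequence by $o_\Pp(1)$. It is bounded in $L^2$ and has mean zero, so by uniform integrability it tends to zero in $L^1$. The same argument applies to $\Phi_m[H_{(k)}^{-1}]+Q_R^{(k)}/Z$.

The posterior for $L_k$ has mean $\Pi_k\ba$ and covariance $I+\Pi_k(\Sigma-I)\Pi_k$. These covariances are uniformly positive, and their differences from $\Sigma$ tend to zero in Hilbert--Schmidt norm. Thus $Q_T^{(k)}\to Q_T$ and $Q_R^{(k)}\to Q_R$ in $L^2$ as $k\to\infty$. Also $\|L-L_k\|_2\to0$. By \eqref{eq:Phi-bound} and \eqref{eq:stability}, letting first $m$ and then $k$ tend to infinity gives
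\[
 \Phi_m[H]\to ZQ_T,\qquad \Phi_m[H^{-1}]\to-Q_R/Z\qquad\text{in }L^1(\mu_0).
\]
Now \eqref{eq:Phi-scores} proves the limits, with $c_m^T=\bar H$ and $c_m^R=1/\overline{H^{-1}}$.

\emph{Step 3: captured mass.}
If $(\ba,\Sigma)\ne(0,I)$, both $Q_T$ and $Q_R$ are nonzero. After diagonalization, each is a sum of independent polynomials in single Gaussian variables, at least one of them nonconstant. Their laws have no atoms, and Lemma~\ref{lem:ranking} applies.
\end{proof}

\paragraph{Finite pilots.}
Let $d$ be fixed, and let $\widehat H$ be the likelihood-weighted empirical moment matrix from $M$ independent prior draws. By \cite[Proposition~3.4]{DengYang2026},
\[
 \E\|\widehat H-H\|_{\mathrm F}^2\le\|\K_{d,m}\|_2^2/M\le Cm^{2d}/M.
\]
Suppose $M/m^{2d}\to\infty$. Since $H\succeq cI$, both $\|\widehat H-H\|_{\mathrm F}$ and $\|\widehat H^{-1}-H^{-1}\|_{\mathrm F}$ tend to zero in probability. By \eqref{eq:Phi-bound}, the two limits in Theorem~\ref{thm:quadratic} then hold for the empirical scores, with pilot-dependent centering constants.

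\begingroup\small\sloppy
\endgroup
\end{document}
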